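# Local equations predict solutions that do not exist in random K-SAT at large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Dynamic Approximation (CDA) is a system of local master equations that closely reproduces the threshold of Focused Metropolis Search (FMS) on single random 3-SAT formulas. We ask whether a random formula on which these equations reach zero energy must be satisfiable, or nearly so. For large $K$ we prove that it need not be. Write the clause density as $\lambda 2^K/K$, with $1/2\le\lambda\le 2^{cK}$ for a small absolute constant $c$. For noise $0<\eta\le1$, let $\lambda_c(\eta)$ be the positive root of $(1-\eta\lambda)e^{\eta\lambda}=1-\eta$. Fix $\varepsilon>0$ and take $K$ large. With high probability, if $\lambda\le(1-\varepsilon)\lambda_c$ the energy of the single-instance CDA reaches exactly zero in polynomial time. If $\lambda\ge(1+\varepsilon)\lambda_c$, it stays extensive until the median variable has flipped $2^{10cK}$ times. Since $\lambda_c\sim\sqrt{2/\eta}$ at small noise, this boundary crosses the satisfiability threshold and then exceeds it by a factor exponential in $K$.

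---

Focused Metropolis Search [2] solves random K-SAT formulas by repeatedly repairing unsatisfied clauses. It violates detailed balance, so its theory relies on approximate closures of the master equation. These include the rate equations of Refs. [3, 4], the Cavity Master Equation [5], and the Conditional Dynamic Approximation [6].

Machado, González-García and Mulet [1] integrated the CDA on single random 3-SAT formulas. At low noise its energy vanishes up to a density $\alpha\approx4.17$. This is close to the threshold of FMS and below the satisfiability threshold $\alpha_s\approx4.267$. An ensemble-averaged version of the equations fails in the same range, which suggests that the disorder of the individual formula keeps the CDA on track. It is then natural to ask whether this always happens. When the single-instance CDA announces a solution of a random formula, is there one?

The rigorous results we know concern other objects. Random WalkSAT, the case $\eta=1$ of FMS, was predicted to have threshold $2^K/K$ at large $K$ [3], and bounds on both sides were proved in Refs. [7, 8]. Related local equations have been analyzed for diffusions on regular trees [9], and are exact for a special class of jump processes [10]. The closest result in spirit is static: Belief Propagation misestimates the low-temperature partition function near the satisfiability threshold [11]. We know of no earlier theorem on the long-time behavior of the single-instance CDA.

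In this work we locate the phase boundary of these equations for large $K$, uniformly in the noise, at densities between $2^{K-1}/K$ and $2^{(1+c)K}/K$. The boundary takes no notice of the satisfiability transition. At small enough noise the CDA reaches zero energy on formulas where no assignment is appreciably better than a random one.

## 1 Conditional Dynamic Approximation

The formula has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each contains $K$ distinct uniformly chosen variables with uniform signs. We put
$$\lambda=K\alpha/2^K,\qquad d=K\alpha/2 .$$
A literal $\ell$ has negation $\bar\ell$ and belongs to a set $\partial\ell$ of $d_\ell$ clauses. "With high probability" refers to $N\to\infty$ with the other parameters fixed.

FMS picks a uniform unsatisfied clause and a uniform variable in it. Suppose the flip would repair $U$ clauses and break $B$. It is accepted with probability $\varphi(B-U)$, where $\varphi(j)=\min\{1,\eta^j\}$. At energy $E$, the variable therefore flips at rate $r(U,B)/(KE)$, with
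$$r(U,B)=U\,\varphi(B-U).$$

The CDA keeps a law $P_a$ for the truth values of the literals of each clause $a$. All these laws start uniform. Let $p_\ell$ be the probability that $\ell$ is true, $x_a$ the probability that $a$ is violated, and $y_{a,\ell}$ the probability that $\ell$ is the only true literal of $a$. The energy is $E=\sum_a x_a$.

Given that $\ell$ is true, the clauses around its variable are treated as independent. Thus $U$ and $B$ become the independent sums
$$U_\ell=\sum_{a\in\partial\bar\ell}\mathrm{Ber}(x_a/p_\ell),\qquad B_\ell=\sum_{a\in\partial\ell}\mathrm{Ber}(y_{a,\ell}/p_\ell),$$
with means $u_\ell$ and $b_\ell$. A superscript $a$ omits the term of clause $a$. The law $P_a$ follows the master equation in which each $\ell\in a$ flips at these rates:

| | *ordinary* (another literal of $a$ is true) | *special* (all others are false) |
|---|---|---|
| true → false | $\mathbb E\,r(U_\ell,B_\ell^a)$ | $\mathbb E\,r(U_\ell,B_\ell^a+1)$ |
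| false → true | $\mathbb E\,r(U_{\bar\ell}^a,B_{\bar\ell})$ | $\mathbb E\,r(U_{\bar\ell}^a+1,B_{\bar\ell})$ |

These are Eqs. (4) and (6) of Ref. [1] in the time $\tau$ defined by $dt=KE\,d\tau$, where $t$ counts proposed flips. The rates are bounded, so the solution exists and stays positive for all $\tau$. With $F_\ell=p_\ell\,\mathbb E\,r(U_\ell,B_\ell)$, we have
$$\frac{dp_\ell}{d\tau}=F_{\bar\ell}-F_\ell,\qquad \frac{dE}{d\tau}=-\sum_\ell p_\ell\,\mathbb E\big[(U_\ell-B_\ell)\,r(U_\ell,B_\ell)\big].\tag{1}$$
The two literals of a variable contribute to the last sum the net flux of its special flips. Since $\eta^B\le\varphi(B-U)\le1$,
$$\eta^{d_\ell}\sum_{a\in\partial\bar\ell}x_a\le F_\ell\le\sum_{a\in\partial\bar\ell}x_a .\tag{2}$$

The predicted number of flips of the variable of $\ell$ is $\int(F_\ell+F_{\bar\ell})\,d\tau$. The predicted running time is
$$T=K\int_0^\infty E\,d\tau .$$
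Since $E$ is Lipschitz in $\tau$, a finite $T$ means that $E\to0$ as $t\uparrow T$.

## 2 The algorithm near zero energy

At low energy a proposed variable has $U=1$. If $B$ is Poisson with mean $b$, an accepted flip breaks on average
$$\mu(b)=\frac{\mathbb E[B\varphi(B-1)]}{\mathbb E[\varphi(B-1)]}=\frac{b\,e^{\eta b}}{1+(e^{\eta b}-1)/\eta}$$
clauses. This function is increasing, being the mean of an exponential family. It satisfies $b/(1+b)\le\mu(b)\le b$ and
$$1-\mu(b)=\frac{1-\int_0^b\eta s\,e^{\eta s}\,ds}{1+(e^{\eta b}-1)/\eta}.$$
Hence $\mu=1$ at the unique positive root $\lambda_c(\eta)$ of
$$(1-\eta\lambda_c)\,e^{\eta\lambda_c}=1-\eta .\tag{3}$$
We have $\lambda_c(1)=1$, and $\lambda_c\sim\sqrt{2/\eta}$ as $\eta\to0$.

The integral above is convex in $b$, and $\eta\lambda_c\le1$. Also $e^x-1\le4x$ on $[0,2]$. Together with the monotonicity of $\mu$, this gives for $0<\varepsilon<1$
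$$1-\mu(b)\ge\frac{\varepsilon}{1+4b}\ \text{ if } b\le(1-\varepsilon)\lambda_c,\qquad \mu(b)-1\ge\frac{\varepsilon}{1+4b}\ \text{ if } b\ge(1+\varepsilon)\lambda_c .\tag{4}$$

The same function bounds the dissipation at any energy.

**Lemma 1.** *Let $B$ be Poisson with mean $b^*$, or a sum of independent Bernoulli variables with parameters $\pi_j$ such that $\sum_j\pi_j/(1-\pi_j)\le b^*$. Let $U$ be an independent Poisson variable or Bernoulli sum. Then*
$$\mathbb E[(U-B)\,r(U,B)]\ge(1-\mu(b^*))\,\mathbb E\,r(U,B).$$

*Proof.* Condition on $U=k\ge1$. Weighted by $r$, the law of $B-k$ is proportional to $\mathbb P(B=j+k)\varphi(j)$. The law of $B$ is log-concave, so the weighted law decreases with $k$ in likelihood ratio order. It therefore suffices to treat $k=1$. In that case $(j+1)\mathbb P(B=j+1)\le b^*\,\mathbb P(B=j)$ shows that the weighted mean of $B$ is at most $\mu(b^*)$. ∎

## 3 Results

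We start with formulas whose symmetry makes the question easy.

**Proposition.** *Let $K\ge3$. Take any formula in which every literal occurs exactly $d$ times, and suppose $d/(K-2)<\lambda_c(\eta)$. Then $T=O(N)$, whether or not the formula is satisfiable.*

*Proof.* The equations preserve the states in which all $P_a$ equal one exchangeable law with marginals $1/2$. A clause then has $K/2$ false literals on average, so $K(K-1)y_{a,\ell}\le K/2$. The Bernoulli parameters of $B_\ell$ are thus at most $1/(K-1)$, and Lemma 1 applies with $b^*=d/(K-2)$. Eqs. (1) and (2) give $dE/dt\le-(1-\mu(b^*))\eta^d$. ∎

On a random formula the marginals can polarize and stop the descent. Our main result shows that this does not happen at large $K$.

**Theorem.** *There are absolute constants $c,C>0$ with the following property. Fix $0<\varepsilon<1$, let $K\ge K_0(\varepsilon)$, and put $L=2^{cK}$. Let $0<\eta\le1$ and $1/2\le\lambda\le L$. Then, with high probability:*

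**(a)** *If $\lambda\le(1-\varepsilon)\lambda_c(\eta)$, the CDA reaches zero energy at a time $T\le N^A$, where $A=A(K,\lambda,\eta)$. The energy is at most $N/L$ at some time $t\le AN$. All but a fraction $2^{-K/50}$ of the variables make at most $L^3$ flips and have $|p_\ell-1/2|\le1/L$ at all times.*

**(b)** *If $\lambda\ge(1+\varepsilon)\lambda_c(\eta)$, then $E\ge\varepsilon N/(CK\lambda^2)$ as long as the median number of flips per variable is at most $L^{10}$.*

In this sense the CDA has its transition at $\alpha\sim\lambda_c(\eta)\,2^K/K$. The satisfiability threshold is asymptotically $2^K\ln2$ [12], so the two lines cross at $\eta\sim2/(K\ln2)^2$.

**Corollary.** *Let $K$ be large, $K\le\lambda\le2^{cK}$ and $0<\eta\le\lambda^{-2}$. With high probability the CDA reaches zero energy in polynomial time, while the formula is unsatisfiable and every assignment violates at least $(1-2\sqrt{K/\lambda})\,2^{-K}M$ clauses.*

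*Proof.* We have $\lambda\le\frac34\lambda_c(\eta)$, so part (a) applies. The expected number of solutions is at most $2^Ne^{-M/2^K}$, which tends to zero. By Chernoff's bound, a fixed assignment violates fewer clauses than stated with probability at most $e^{-2N+O(1)}$. A union bound over the $2^N$ assignments concludes. ∎

The theorem is proved in the appendixes, in two stages. In the first, all but a small set of *bad* variables follow a homogeneous reference solution down to a very small energy. The rates can be exponentially sensitive to errors, so Gronwall's inequality is too weak. We use instead that the clauses around a variable are refreshed $K$ times faster than the variable flips. This yields a quadratic Lyapunov function, modeled on the second variation of the Bethe entropy.

In the second stage, Lemma 1 bounds all remaining activity of the good variables. The clauses inside the bad set are then removed by peeling. Closing a bad set under an expansion rule is an idea we take from Coja-Oghlan and Frieze [7]. The peeling step is related to the pure-literal analysis of WalkSAT by Alekhnovich and Ben-Sasson [13].

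## 4 Discussion

The closure redraws the neighborhood of a variable at every attempt. While the marginals stay near $1/2$, an attempt finds $B=0$ with probability about $e^{-\lambda}$. At low enough noise these rare moves outweigh the uphill ones, so the predicted energy keeps falling below the true ground state. At large $K$ the disorder of the formula is too weak to polarize the marginals and prevent this.

Vanishing CDA energy is therefore not, in general, evidence that FMS succeeds or that solutions exist. In the regime of the corollary, the final marginals are not those of any distribution on solutions. This does not contradict the numerical results of Ref. [1] for $K=3$, or its decimation algorithm, whose output can be checked. It shows that the agreement found there at low noise does not extend to all $K$.

The results have limits. We have not optimized $c$ or $K_0$, and part (b) covers a long but finite time. We do not determine the threshold of FMS itself, although $\lambda_c(1)=1$ agrees with the prediction of Ref. [3]. It would be interesting to know whether the CDA already overshoots the satisfiability threshold at $K=4$.

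## Appendix A. Poisson rates

Throughout the appendixes $\delta=2^{-K/100}$, and $C$ is an absolute constant that may change from line to line. We write $O^*(X)$ for a quantity bounded in absolute value by $L^CX$. Finitely many such exponents occur, and none depends on $c$. We choose $c$ so that all these factors $L^C$ are at most $\delta^{-1/10}$. We then take $K$ so large that $L$ exceeds the fixed powers of $K/\varepsilon$ that appear.

For independent Poisson variables $U,B$ with means $u,b$, define
$$G=\mathbb E\,r(U,B),\qquad G^+=\mathbb E\,r(U+1,B),\qquad G^-=\mathbb E\,r(U,B+1).$$
Let $\nu$ be the law of $(U,B)$ weighted by $r$, and set
$$\bar U=\nu(U)=uG^+/G,\qquad \bar B=\nu(B)=bG^-/G,\qquad w=\bar U-\bar B,\qquad W=\nu\big((U-B)^+\big).$$
The laws $\nu$ form an exponential family in $(\log u,\log b)$. In these coordinates the gradient of $\log G$ is $(\bar U-u,\ \bar B-b)$, and the derivatives of $\bar U$ and $\bar B$ are covariances under $\nu$.

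**Lemma 2.**

1. *$\bar U\ge1+u$, $\bar B\le b$, and $1-\mu(b)\le w\le1-\mu(b)+(1+b)u$. The variances of $U$ and $B$ under $\nu$ are at most $\bar U$ and $\bar B$.*
2. *$w$ is nondecreasing in $u$ and nonincreasing in $b$.*
3. *$W^2+(b-u)W\le3\bar U$.*
4. *Let $L^{-21}\le u\le4L$ and $1/5\le b\le4L$. Then $\bar U$, $\bar B$, their inverses, and the first two derivatives of $\log G$, $\log\bar U$, $\log\bar B$ are $O^*(1)$. Replacing $U,B$ by Bernoulli sums with the same means and with parameters $O^*(\delta^2)$ multiplies $G$ and $G^\pm$ by $1+O^*(\delta^2)$.*

*Proof.* (1) Under $\nu$, the variable $U-1$ is Poisson$(u)$ tilted by $\vartheta(k)=\mathbb E\varphi(B-k-1)$. Since $\mathbb P(B=j+1)\le b\,\mathbb P(B=j)$, we have $1\le\vartheta(k+1)/\vartheta(k)\le1+b$. So $U-1$ lies stochastically between Poisson$(u)$ and Poisson$((1+b)u)$.

The variable $B$ is Poisson$(b)$ tilted by a nonincreasing function. Its conditional mean given $U$ is nondecreasing in $U$, so $\bar B\ge\mu(b)$. These facts and Lemma 1 give the bounds on the means.

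Both tilts are log-concave, being convolutions of log-concave sequences. Let $X$ be Poisson$(x)$ tilted by a log-concave $\vartheta$, and put $\rho(k)=x\vartheta(k+1)/\vartheta(k)$, which is nonincreasing. Then $\mathbb EX=\mathbb E\rho(X)$ and $\mathbb E[X(X-1)]=\mathbb E[X\rho(X)]\le(\mathbb EX)^2$. This bounds the variances.

(2) Under $\nu$, the law of $D=U-B$ is proportional to $\mathrm{Sk}(D-1)\varphi(-D)$. Here $\mathrm{Sk}$ is the log-concave law of Poisson$(u)$ minus Poisson$(b)$. Increasing $u$ convolves $\mathrm{Sk}$ with a law on the nonnegative integers, which increases it in likelihood ratio order. Increasing $b$ does the opposite.

(3) On $\{D\ge0\}$ we have $\varphi=1$, so the weights of $\nu$ are those of independent Poisson variables $U-1$ and $B$. Poisson integration by parts in $\nu\big(D^+(1+(U-1)-B)\big)$ gives
$$\nu\big((D^+)^2\big)+(b-u)W=W+u\,\nu(D\ge0)+b\,\nu(D\ge1).$$
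The last term equals $\nu(B;\,D\ge0)$. Each of the three terms on the right is therefore at most $\bar U$.

(4) We have $\bar U\ge1$ and $\bar B\ge1/6$. The derivatives involve moments of order at most three, which the Poisson dominations in (1) control.

Let $X$ be a Bernoulli sum with mean $x$ and parameters at most $\pi\le1/2$. Then
$$1-x\pi-k^2\pi/x\ \le\ \frac{\mathbb P(X=k)}{e^{-x}x^k/k!}\ \le\ (1-\pi)^{-k}.$$
Indeed, $\mathbb P(X=k)$ is $\prod_j(1-\pi_j)\in[e^{-x-x\pi},e^{-x}]$ times the $k$-th elementary symmetric polynomial of the $\pi_j/(1-\pi_j)$. That polynomial lies between $(1-k^2\pi/x)x^k/k!$ and $(1-\pi)^{-k}x^k/k!$.

Integrating these bounds against $\nu$ proves the claim for $G$. For $G^\pm$, integrate against $\nu$ size-biased by $U$ or by $B$ and shifted by one. ∎

## Appendix B. Good and bad variables

For a vector $v$ indexed by the $2N$ literals, let $\langle v\rangle$ be its mean and put
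$$(\mathcal Av)_\ell=\frac1{d(K-1)}\sum_{a\in\partial\ell}\ \sum_{k\in a\setminus\ell}v_k .$$

**Lemma 3.** *With high probability the formula has these properties.*

1. *$\sum_\ell|(\mathcal Av)_\ell-\langle v\rangle|\le2^{-K/3}N$ for every $v\in[-1,1]^{2N}$. In particular $\sum_\ell|d_\ell/d-1|\le2^{-K/3}N$.*
2. *For every set of $s\le\delta^2N$ variables, at most $s$ clauses have $200$ or more variables in it, and at most $1.5s/K$ clauses have $0.9K$ or more.*
3. *The variables of any path in the factor graph with at most $3\ln N$ variables have total degree $O(\ln N)$. The constant depends on $K$ and $\alpha$.*

*Proof.* (1) By convexity it suffices to bound $\sum_\ell v'_\ell((\mathcal Av)_\ell-\langle v\rangle)$ for the $16^N$ pairs of sign vectors $v,v'$. This quantity has mean $O(1)$. Up to a constant it is a sum of $M$ independent terms bounded by $2/\alpha$. Hoeffding's inequality bounds each failure probability by $2\exp(-2^{-2K/3}\alpha N/32)=o(16^{-N})$.

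(2) Put $x=s/N\le2^{-K/50}$. The probability that some such set has $t$ clauses with at least $j$ variables in it is at most
$$(e/x)^s\Big(\frac{eM}{t}\binom Kj x^j\Big)^t .$$
For $j=200$ and $t=s$, this is at most $x^s$. For $j=\lceil0.9K\rceil$ and $t=\lceil1.5s/K\rceil$, it is at most $x^{0.2Kt}\le x^{0.3s}$. Both bounds sum over $s$ to $o(1)$.

(3) The expected number of paths with $h$ variables is at most $N(\alpha K^2)^h$. Given a path, the number of other clauses meeting its variables is dominated by $\mathrm{Bin}(M,Kh/N)$. It exceeds $A\ln N$ with probability at most $e^{2\alpha Kh}N^{-A}$. Take $A$ large. ∎

Fix such a formula; everything below is deterministic. We build an increasing set $S=S(\tau)$ of *bad* variables. The other variables, and their literals, are *good*. Let $\omega_a$ be the number of bad variables in $a$, and put
$$\kappa(i)=\sum_{a\ni i,\ \omega_a\ge1}2^{\omega_a-K}.$$
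Variables are added to $S$ one at a time, as soon as they meet one of four rules. The first two are:

- **(S1)** One of its literals has $|d_\ell/d-1|>\delta^2$.
- **(S2)** $\kappa(i)>L^2\delta^2$.

Rules (S3) and (S4) come later. We abort the construction if $|S|$ reaches $\lfloor\delta^2N\rfloor$.

**Lemma 4.** *While $|S|\le\delta^2N$, rule (S2) accounts for at most $|S|/5+\delta^3N$ variables.*

*Proof.* Split $\kappa(i)$, at the moment $i$ is added, according to $\omega_a$.

At most $1.5|S|/K$ clauses ever have $\omega_a\ge0.9K$. Each of them then contains at most $0.1K$ good variables, which gives at most $0.15|S|$ variables.

At most $|S|$ clauses ever have $200\le\omega_a<0.9K$. Each contributes at most $2^{-K/10}$ to at most $K$ variables. So at most $K2^{-K/10}|S|/\delta^2\le0.05|S|$ variables receive more than $\delta^2$ from them.

Clauses with $1\le\omega_a<200$ contribute at most $2^{199}\lambda K[(\mathcal A1_S)_\ell+(\mathcal A1_S)_{\bar\ell}]$, where $\ell,\bar\ell$ are the literals of $i$. By Lemma 3(1), the bracket is at most $4\delta^2$ for all but $\delta^3N$ variables.

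Any remaining variable has $\kappa(i)\le(1+2^{201}\lambda K)\delta^2<L^2\delta^2$, so it was not added by (S2). ∎

By Lemma 3(1), rule (S1) accounts for at most $\delta^3N$ variables. We will prove the same for (S3) and (S4), up to and including any abort. Lemma 4 then gives $|S|\le5\delta^3N$, so no abort occurs.

We also need to control clauses that contain bad variables. For $\ell\in a$, run a two-state chain from the uniform law with the *ordinary* rates of $\ell$ in $a$. Let $q_{a,\ell}$ be its probability of being false.

The function $r$ increases with $U$ and decreases with $B$. Hence special rates are larger than ordinary ones toward true, and smaller toward false. Coupling each coordinate with its own independent two-state chain shows that any set $\Omega\subset a$ is entirely false with probability at most $\prod_{\ell\in\Omega}q_{a,\ell}$. We will maintain
$$q_{a,\ell}\le\tfrac12(1+1/K)\quad\text{for all good }\ell .\tag{5}$$
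If $\Omega$ consists of all good literals of $a$ except at most two, it follows that
$$P_a(\Omega\text{ is entirely false})\le C\,2^{\omega_a-K}.\tag{6}$$
In particular, by (S2), all Bernoulli parameters of a good literal with $p_\ell\ge1/3$ are $O^*(\delta^2)$.

## Appendix C. The reference clause

Let $\gamma,\gamma^+,\gamma^-$ be the averages of $G,G^+,G^-$, evaluated at $(u_\ell,b_\ell)$, over the good literals. For good $\ell$, put
$$\zeta_\ell=G(u_\ell,b_\ell)/\gamma-1,\qquad \zeta^\pm_\ell=G^\pm(u_\ell,b_\ell)/\gamma^\pm-1 .$$
Set these to zero for bad $\ell$. Let $\mathcal V$ consist of the four vectors $(\zeta_k)_k$, $(\zeta_{\bar k})_k$, $(\zeta^-_k)_k$ and $(\zeta^+_{\bar k})_k$, all of which have mean zero. We use the clock $dn=\gamma\,d\tau$, and a prime denotes $d/dn$.

The *reference clause* is a chain on $\{0,1\}^K$ started from the uniform law. Its ordinary rates are $\gamma$. Its special rates are $\gamma^+$ toward true and $\gamma^-$ toward false. Write $2^{-K}f_j$ for the probability of a given state with $j$ true literals, and set
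$$u=\lambda f_0,\qquad b=\lambda f_1 .$$
From now on $\bar U,\bar B,w,W$ are evaluated at $(u,b)$. With $\hat w=(u\gamma^+-b\gamma^-)/\gamma$, we have
$$u'=-K\hat w,\qquad f_1'=\hat w/\lambda+(K-1)(f_2-f_1),\tag{7}$$
$$f_j'=j(f_{j-1}-f_j)+(K-j)(f_{j+1}-f_j)\qquad(j\ge2).$$

The **first stage** lasts until $u=L^{-20}$ or $n=2L^{10}$. During it we apply one more rule:

- **(S3)** For one of its literals, $\int_0^n\sum_{v\in\mathcal V}|(\mathcal Av)_\ell|\,dn$ reaches $\delta^2$.

Put $m_\ell=2p_\ell-1$. We work under the following hypothesis.

> **(H)** Eq. (5) holds. Every good $\ell$ has $|\log(u_\ell/u)|,\ |\log(b_\ell/b)|,\ |m_\ell|\le\delta$. Moreover $u\le2\lambda$, and $|f_j-1|\le1/(3\sqrt\lambda)$ for $j\ge1$.

It holds strictly at time zero. Lemmas 5 and 6 improve every inequality in it, so by continuity it holds throughout the stage.

Under (H), Lemma 2(4) gives $\zeta_\ell,\zeta^\pm_\ell=O^*(\delta)$ and $\hat w=w+O^*(\delta)$. By Lemma 3(1), rule (S3) then accounts for at most $8L^{10}2^{-K/3}N/\delta^2\le\delta^3N$ variables.

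We will use the following **barrier principle** twice. Let functions $X_j$, $j\ge1$, start at zero and follow a Markov generator acting on the index. Suppose the rate up is $K-j+O(1)$ and the rate down is at most $j+O(1)$. Killing is allowed, as are moves between several states with the same $j$. Suppose the sources are bounded by $2^{-j}\sigma(n)+\sigma_0(n)$. Then
$$|X_j|\le2^{-j}Y+\int_0^n\big(\sigma_0+CK2^{-K/4}Y\big)\,dn,\qquad Y'=-\tfrac K{10}Y+\sigma,\quad Y(0)=0.\tag{8}$$
Indeed, the generator maps $2^{-j}$ to at most $(-K/2+3j/2+O(1))2^{-j}$. This is at most $-\frac K{10}2^{-j}$ for $j\le K/4$, so the right side of (8) is a supersolution.

**Lemma 5.** *Assume (H) and put $\Gamma=\lambda-u+\sqrt\lambda$. Then $w\ge-O^*(\delta)$, $u\le\lambda+O^*(\delta)$, and*
$$\bar U\le C\lambda,\qquad |w|\,\Gamma\le C\bar U,\qquad 0\le b-\bar B\le C\Gamma,\qquad 0\le\bar U-u\le C\Gamma\sqrt{\bar U/\lambda}.\tag{9}$$
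*For $j\ge1$ we have $|f_j-1|\le2^{-j}X+O^*(2^{-K/4})$, with $X\Gamma\le C/K$. In particular $|f_j-1|\le C/(K\sqrt\lambda)$.*

*Proof.* Put $J_0=\hat w$, $J_K=0$, and $J_j=\lambda\binom{K-1}j(f_j-f_{j+1})$ for $1\le j<K$. Eq. (7) gives $b'=J_0-J_1$ and
$$J_j'=(K-j)(J_{j-1}-J_j)+(j+1)(J_{j+1}-J_j)\qquad(1\le j<K).$$
Let $w_-$ be the running minimum of $\min(w,0)$. It starts at zero, because $w(\lambda,\lambda)\ge1$ by Lemma 2(1). The maximum principle gives $J_1\ge w_--O^*(\delta)$.

Whenever $w=w_-$, we therefore have $u'\ge-O^*(\delta)$ and $b'\le O^*(\delta)$. By Lemma 2(2), $w'\ge-O^*(\delta)$ at such times. Integrating gives $w\ge-O^*(\delta)$. Hence $u\le\lambda+O^*(\delta)$, $\Gamma\ge\sqrt\lambda/2$ and $b-u\ge-\sqrt\lambda/2$.

Lemma 2(3) and $\bar U\le b+W$ now give $W\le C\sqrt\lambda$ and $\bar U\le C\lambda$. We distinguish two cases.

- If $u\ge\lambda/4$, then $\bar U\ge\lambda/4$ and $W\Gamma\le W(b-u)+C\lambda\le C\bar U$.
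- If $u<\lambda/4$, then $\Gamma\le C(b-u)$, and again $W\Gamma\le C\bar U$.

This bounds $|w|\Gamma$, and $|\hat w|\Gamma$ as well.

Both $b-\bar B$ and $\bar U-u$ are at most $b-u+w\le C\Gamma$. This proves (9) when $u\ge\lambda/4$. When $u<\lambda/4$, use also $\bar U-u\le\bar U\le C\sqrt{\lambda\bar U}$ and $\Gamma\ge3\lambda/4$.

Finally, apply (8) to $f_j-1$, with $X'=-\frac K{10}X+2|\hat w|/\lambda$. From $|\hat w|\le C\sqrt\lambda$ we get $X\le C/(K\sqrt\lambda)$. Then
$$(X\Gamma)'=-\tfrac K{10}X\Gamma+2|\hat w|\Gamma/\lambda+KX\hat w\le-\tfrac K{10}X\Gamma+C,$$
so $X\Gamma\le C/K$. ∎

## Appendix D. Stability of the single instance

**Lemma 6.** *Assume (H). For every good $\ell$, the quantities $\log(u_\ell/u)$, $\log(b_\ell/b)$ and $m_\ell$ are $O^*(\delta^{3/2})$. Also $q_{a,\ell}=1/2+O^*(\delta)$.*

*Proof.* By (6) and Lemma 2(4), each of the four rates of a good literal equals the reference rate times $1+\zeta+O^*(\delta^2)$. Here $\zeta$ is the corresponding entry of a vector in $\mathcal V$. Both ordinary rates are thus $\gamma(1+O^*(\delta))$, which proves the claim on $q_{a,\ell}$.

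**Step 1: linearization.** Let $\tilde P_a$ start uniform and evolve with the CDA rates for each literal while it is good, and with the reference rates afterwards. Then $\tilde P_a=P_a$ as long as $\omega_a=0$. Write
$$\tilde P_a(s)=2^{-K}f_{|s|}\,(1+g_a(s)).$$

Let $s^k$ be $s$ with literal $k$ flipped. Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be $2^K$ times the reference fluxes for $s^k\to s$ and $s\to s^k$, in the clock $n$. If $e_{\rm in},e_{\rm out}$ are the relative deviations of the corresponding rates, then exactly
$$f_{|s|}\,g_a'(s)=\sum_k\Phi_{\rm in}(1+e_{\rm in})\big[g_a(s^k)-g_a(s)\big]+(1+g_a(s))\sum_k(\Phi_{\rm in}e_{\rm in}-\Phi_{\rm out}e_{\rm out}).$$
All ratios $\Phi/f_{|s|}$ are $O^*(1)$, so the maximum principle gives $g_a=O^*(\delta)$. Hence
$$f_{|s|}\,g_a'(s)=\sum_k\Big\{\Phi_{\rm in}\big[g_a(s^k)-g_a(s)+\zeta_{\rm in}\big]-\Phi_{\rm out}\zeta_{\rm out}\Big\}+O^*(\delta^2).\tag{10}$$

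Let $h_\ell(z,j)$ be the average of $g_a(s)$ over $a\in\partial\ell$ and over the states with $s_\ell=z$ and $j$ other true literals. Put
$$\chi_\ell(1,j)=h_\ell(1,j)-m_\ell,\qquad\chi_\ell(0,j)=h_\ell(0,j)+m_\ell,$$
$$\beta_\ell=\chi_\ell(1,0),\qquad\theta_\ell=\chi_{\bar\ell}(0,0).$$
Replacing $P_a$ by $\tilde P_a$ changes $u_\ell$ and $b_\ell$ by at most $C\kappa=O^*(\delta^2)$, by (6). Using (S1), we obtain for good $\ell$
$$\log(b_\ell/b)=\beta_\ell+O^*(\delta^2),\qquad\log(u_\ell/u)=\theta_\ell+O^*(\delta^2).\tag{11}$$

**Step 2: the reference is self-consistent.** Average (10) over all clauses and all states with a given $|s|$. The $\zeta$ terms become $O^*(1)$ multiples of $\sum_kd_kv_k/(KM)$ with $v\in\mathcal V$. These are $O(2^{-K/3})$, since $\langle v\rangle=0$. By the maximum principle, the averages of $g$ are $O^*(\delta^2)$.

These averages are also the degree-weighted means of $h_\ell(z,j)$. Passing to the uniform mean over good literals costs $O(\delta^2)$, and $m_\ell$ has mean zero there. So $\beta_\ell$ and $\theta_\ell$ have means $O^*(\delta^2)$ over the good literals.

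Taylor expansion now shows that $\gamma,\gamma^\pm$ equal $G,G^\pm$ at $(u,b)$ up to factors $1+O^*(\delta^2)$. Define
$$\xi_\ell=(\bar U-u)\theta_\ell+(\bar B-b)\beta_\ell,\qquad I_\ell=\xi_{\bar\ell}-\xi_\ell-2m_\ell=-I_{\bar\ell}.$$
Up to errors $O^*(\delta^2)$, we then have $\hat w=w$, $m_\ell'=I_\ell$, and
$$\zeta_\ell=\xi_\ell,\qquad\bar U\zeta_\ell^+=\bar U(\xi_\ell-\theta_\ell)+\Lambda^U_\ell,\qquad\bar B\zeta^-_\ell=\bar B(\xi_\ell-\beta_\ell)+\Lambda_\ell^B.\tag{12}$$
Here $\Lambda_\ell^U$ and $\Lambda_\ell^B$ are the first-order variations of $\bar U$ and $\bar B$. Their coefficients are covariances. By Lemma 2(1) and $\bar B=\bar U-w\le2\bar U$, both are bounded by $C\bar U(|\beta_\ell|+|\theta_\ell|)$.

**Step 3: equations for one variable.** Fix a variable, on the time interval where it is good. Write "err" for terms whose absolute value has integral $O^*(\delta^2)$ in $n$, uniformly in $j$.

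Average (10) as in the definition of $h_\ell$. The $\zeta$ terms of the *other* literals become $O^*(1)$ multiples of $(\mathcal Av)_\ell$ with $v\in\mathcal V$. They are err, by (S3). For the literal $\ell$ itself we substitute (12). For $j\ge1$, omitting the index of $\chi_\ell$, this gives
$$\begin{aligned}f_{z+j}\,\chi'(z,j)={}&(K-1-j)f_{z+j+1}\,[\chi(z,j+1)-\chi(z,j)]\\&+j\tilde f_{z+j-1}\,[\chi(z,j-1)-\chi(z,j)]\\&+f_{1-z+j}\,[\chi(1-z,j)-\chi(z,j)]+(f_j-f_{j+1})\,\Xi_z+\text{err}.\end{aligned}\tag{13}$$
Here $\tilde f_0=\bar U/\lambda$ and $\tilde f_j=f_j$ otherwise, while $\Xi_1=I_\ell+\xi_\ell$ and $\Xi_0=I_\ell-\xi_{\bar\ell}$. For $j=0$ we get
$$\begin{aligned}b\beta_\ell'&=(K-1)\lambda f_2\,[\chi_\ell(1,1)-\beta_\ell]+(\bar U-b)I_\ell+w(\xi_\ell-\beta_\ell)+\Lambda^U_{\bar\ell}-\Lambda^B_\ell+\text{err},\\ u\theta_\ell'&=(K-1)\bar B\,[\chi_{\bar\ell}(0,1)-\theta_\ell]+(\bar B-u)I_\ell-w(\xi_\ell-\theta_\ell)+\Lambda^B_{\bar\ell}-\Lambda^U_\ell+\text{err}.\end{aligned}\tag{14}$$

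**Step 4: a Lyapunov function.** All sums in this step run over the two literals of the variable. Put $I=|I_\ell|$ and
$$V=\tfrac12\sum(b\beta_\ell^2+u\theta_\ell^2+m_\ell^2),\qquad Q=\sum(\lambda\beta_\ell^2+\bar U\theta_\ell^2).$$
Eq. (9) gives
$$|\xi_\ell|\le C\Gamma\sqrt{Q/\lambda},\qquad|\beta_\ell|+|\theta_\ell|\le C\sqrt{Q/\bar U},\qquad|w|\le C\bar U/\sqrt\lambda .\tag{15}$$

Apply (8) to (13), treating $\chi(z,0)$ as a source at $j=1$. By Lemma 5 and (15), the sources are at most $2^{-j}\sigma+|\text{err}|$, where
$$\sigma=C\sum\Big(|\beta_\ell|+\tfrac{\bar U}\lambda|\theta_\ell|+X(I+|\xi_\ell|)\Big)\le\frac C{\sqrt\lambda}\Big(\sqrt Q+\frac IK\Big).$$
So $|\chi(z,1)|\le Z/\sqrt\lambda+O^*(\delta^2)$, where $Z'=-\frac K{10}Z+C(\sqrt Q+I/K)$ and $Z(0)=0$. Young's convolution inequality gives
$$\int_0^nZ^2\le\frac C{K^2}\int_0^n(Q+I^2).\tag{16}$$

We now differentiate $V$ using (14) and sort the terms into four groups.

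*Terms containing $I_\ell$.* These have large coefficients, but they combine into a negative square:
$$\sum I_\ell\big[\xi_\ell+m_\ell+w(\beta_\ell-\theta_\ell)\big]=-I^2+w\sum I_\ell(\beta_\ell-\theta_\ell)\le-\tfrac12I^2+CQ .$$

*Diagonal terms of order $K$.* Including the one from $u'=-Kw+\text{err}$, they are
$$-\sum\Big\{(K-1)\lambda f_2\beta_\ell^2+\big[(K-1)\bar B+\tfrac K2w\big]\theta_\ell^2\Big\}\le-\tfrac K3Q .$$
We used that the square bracket is at least $K\bar U/2$.

*Terms containing $\chi(z,1)$.* Up to errors, they are at most $CKZ\sqrt Q\le\frac K{12}Q+CKZ^2$.

*Remaining terms.* These are $\frac12b'\beta_\ell^2$, $w\xi_\ell(\beta_\ell-\theta_\ell)$, $w(\theta_\ell^2-\beta_\ell^2)$, and the $\Lambda$ terms. Each is at most $CQ$, by (9), (15) and $|b'|\le C\sqrt\lambda$.

Every error is multiplied by one of $\beta_\ell,\theta_\ell,m_\ell$, which are $O^*(\delta)$. Altogether,
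$$V'\le-\tfrac K5Q-\tfrac12I^2+CKZ^2+\delta\,|\text{err}| .$$
Integrate from $V(0)=0$. By (16), the $Z$ term is absorbed by the first two. Thus $V=O^*(\delta^3)$. Since $u\ge L^{-20}$, Eq. (11) finishes the proof. ∎

## Appendix E. Proof of the theorem

During the first stage $\gamma\ge G/2\ge ue^{-b}/2$. The stage therefore ends at a time $\tau_1$ bounded independently of $N$. Each good variable has made $n(1+O^*(\delta))$ flips by clock time $n$. Lemma 5 gives $b=\lambda(1+O(1/K))$.

**Part (b).** Here $b\ge(1+\varepsilon/2)\lambda_c$. Lemma 2(1), Eq. (4) and $w\ge-O^*(\delta)$ give $u\ge\varepsilon/(C\lambda^2)>L^{-20}$. So the stage lasts until $n=2L^{10}$, when most variables have made more than $L^{10}$ flips. Until then $KE=\sum_\ell p_\ell u_\ell\ge Nu/2$. ∎

**Part (a).** Here $b\le(1-\varepsilon/2)\lambda_c$, so $\hat w\ge\varepsilon/(C\lambda)$. By (7), the stage ends with $u=L^{-20}$, at a clock time $n\le C\lambda^2/(\varepsilon K)$. By (6) and Lemma 3(2), we have $E(\tau_1)\le CL^{-20}N+\delta^2N\le N/L$. This occurs at a time $t\le KM\tau_1$.

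We now enter the **second stage**. Let $\psi_i$ be the number of flips of $i$ after $\tau_1$, frozen when $i$ becomes bad. Give both literals of $i$ this value. We keep (S2) and replace (S3) by:

- **(S4)** $\psi_i$ reaches $L^{-2}$.

*The good variables stay subcritical.* By (1), good literals have $|p_\ell-1/2|\le2L^{-2}$. While (5) holds, their Bernoulli parameters are $O^*(\delta^2)$. Their rates from true to false, in any clause, are then at most $3F_\ell$. Hence $q_{a,\ell}\le1/2+4L^{-2}$, and (5) persists.

Take $a\in\partial\ell$ with $\omega_a=0$. The probability that its other literals are all false is $x_a+y_{a,\ell}$. At $\tau_1$ this is at most $2^{-K}(1+C/K)$. By (6), it grows at rate at most $C2^{-K}\sum_{k\in a\setminus\ell}F_k$, so in total by at most $CKL^{-2}2^{-K}$.

The other clauses contribute at most $C\kappa$ to $b_\ell$. So Lemma 1 applies to every good literal with $b^*=\lambda(1+C/K)$. By (4), $1-\mu(b^*)\ge2L^{-2}$.

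*Rule (S4) is rarely used.* Fix a time $\tau>\tau_1$. In this step $S$, $\omega_a$ and $\kappa$ refer to the bad set just before $\tau$. With these values, (6) holds on all of $[\tau_1,\tau]$.

For $a\not\subset S$, let $\hat x_a$ be the probability that all literals of $a$ outside $S$ are false. Flips of bad variables do not change it. Let $j_{a,i}$ be the net rate at which flips of a good variable $i\in a$ decrease it.

The quantity $j_{a,i}$ consists of the net special flux and, if $\omega_a\ge1$, of ordinary fluxes. Summed over $a\ni i$, the special fluxes give at least $2L^{-2}\,d\psi_i/d\tau$, by Lemma 1. The ordinary ones give at least $-C\kappa(i)\,d\psi_i/d\tau$, by (6). Thus
$$\sum_{a\ni i}j_{a,i}\ge L^{-2}\frac{d\psi_i}{d\tau},\qquad -j_{a,i}\le C2^{\omega_a-K}\frac{d\psi_i}{d\tau},\qquad\sum_{a\ni i}\hat x_a(\tau_1)\le CL^{-20}.\tag{17}$$
The last bound follows from (H) at $\tau_1$ and (6).

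Sum the first inequality over all good $i$, integrate, and use $\hat x_a\ge0$. This gives $\sum_{i\notin S}\psi_i\le CL^{-18}N$. Since $|S|\le\delta^2N$, we obtain $\langle\psi\rangle\le L^{-17}$.

Next, sum $\hat x_a(\tau)\ge0$ over the clauses of one good variable $i$, with literals $\ell,\bar\ell$. Eq. (17) gives
$$L^{-2}\psi_i\le CL^{-20}+CK\kappa(i)+CK\lambda\big[(\mathcal A\psi)_\ell+(\mathcal A\psi)_{\bar\ell}\big].$$
So a variable added by (S4) has a literal with $(\mathcal A\psi)_\ell\ge L^{-6}$. This remains true later, because $\psi$ is nondecreasing. By Lemma 3(1) and $\langle\psi\rangle\le L^{-17}$, there are at most $2L^62^{-K/3}N\le\delta^3N$ such literals.

The construction is therefore never aborted. Let $S$ now be its final set. Every variable outside $S$ has $\psi_i\le L^{-2}$ forever, which proves the claims on flips and marginals.

*The last unsatisfied clauses.* Put $R_a=\int_{\tau_1}^\infty x_a\,d\tau$. If $a\not\subset S$, then (2) and (S1) give $R_a\le\eta^{-2d}$.

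Consider any nonempty family $\mathcal Z$ of clauses contained in $S$, and let it involve $s$ variables. Lemma 3(2) gives $K|\mathcal Z|\le1.5s$. So at least $s/2$ of these variables occur in only one clause of $\mathcal Z$. Hence at least a third of the clauses of $\mathcal Z$ have such a private variable. Removing all clauses with a private variable, round after round, exhausts the clauses contained in $S$ within $3\ln N$ rounds.

Suppose $a$ is removed with private literal $\ell$. Each clause of $\partial\bar\ell$ is either not contained in $S$ or was removed in an earlier round. Since $p_\ell\in[0,1]$, Eqs. (1) and (2) give
$$\eta^{d_{\bar\ell}}R_a\le\int_{\tau_1}^\infty F_{\bar\ell}\,d\tau\le1+\int_{\tau_1}^\infty F_\ell\,d\tau\le1+\sum_{a'\in\partial\bar\ell}R_{a'} .$$
Therefore
$$R_a\le(2/\eta)^{d_\ell+d_{\bar\ell}}\max\Big\{1,\ \max_{a'\in\partial\bar\ell}R_{a'}\Big\}.$$

Iterating this bound follows a path in the factor graph. Its clauses are distinct because the rounds decrease, and its variables are distinct because they are private. By Lemma 3(3), their total degree is $O(\ln N)$. Thus $\max_aR_a\le N^{O(1)}$, and
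$$T\le KM\big(\tau_1+\max_aR_a\big)\le N^A .\qquad∎$$
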